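\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title[The price of locality]{The price of locality in randomized \\ mixed H\"older function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d \ge 2$ and $0<\alpha \le 1$. An $\alpha$-mixed H\"older function on $[0,1]^d$ can be approximated at the rate $n^{-\alpha}$, up to logarithms, from a sparse grid of $n$ points (Smolyak) or from $n$ independent uniformly random points (Marshall). Smolyak's formula reads only polylogarithmically many samples per evaluation. We prove that, on independent uniformly random points, the best rate of a method with this property is
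$$
n^{-2\alpha/(d+1)},
$$
up to logarithms. The lower bound holds in $L^1$ and covers nonlinear, adaptive and randomized methods. The upper bound holds in $L^\infty$ and is attained by an explicit sum of samples with coefficients $\pm1$. We also show that reaching the rate $n^{-\alpha}$ on these points requires reading polynomially many samples per evaluation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction}
Fix a dimension $d \ge 2$ and an exponent $0<\alpha\le1$. Let $R \subseteq [0,1]^d$ be an axis parallel box of dimension $r \in \{1,\ldots,d\}$, and let $|R|$ be its $r$-dimensional measure. The mixed difference $\delta_R f$ is the alternating sum of $f$ over the $2^r$ corners of $R$. For a rectangle in the plane, it is
$$
f(x',y') - f(x',y) - f(x,y') + f(x,y).
$$
Following \cite{Marshall2019}, we call $f : [0,1]^d \to \mathbb{R}$ $(c,\alpha)$-mixed H\"older if $|\delta_R f| \le c|R|^\alpha$ for all such boxes. We write $\mathcal{F}$ for the set of $(1,\alpha)$-mixed H\"older functions.

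Throughout, $X_1,\ldots,X_n$ are independent uniformly random points of $[0,1]^d$. We are interested in how many of the values $f(X_i)$ have to be consulted in order to estimate one value $f(x)$.

\begin{definition} \label{deflocal}
A \emph{$q$-local rule} is a measurable procedure of the following kind. It is given a point $x \in [0,1]^d$, all of the locations $X_1,\ldots,X_n$, and a random seed that is independent of them. It reads at most $q$ of the values $f(X_1),\ldots,f(X_n)$, where each choice may depend on the values already read. It then returns a number $\tilde f(x)$.
\end{definition}

For example, a linear method $\tilde f(x) = \sum_i w_i(x) f(X_i)$ is $q$-local if for each $x$ at most $q$ of the weights are nonzero. The points that are read need not be near $x$, and there is no restriction on the size of the weights or on the work spent in finding them.

\subsection{Motivation} \label{motivation}
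The simplest local rule returns the value at the nearest sample point. Its rate $n^{-\alpha/d}$ is that of ordinary H\"older functions, and makes no use of mixed differences. Smolyak \cite{Smolyak1963} showed that a sparse grid of $n$ points gives
$$
\|f - \tilde f\|_{L^\infty} \lesssim n^{-\alpha} (\log n)^{(d-1)(1+\alpha)},
$$
see Lemma \ref{smolyak} and the survey \cite{BungartzGriebel2004}. His formula is also local: $\tilde f(x)$ is a combination of $\lesssim (\log n)^{d-1}$ samples.

Marshall \cite{Marshall2018,Marshall2019} proved that random points can take the place of the grid. In terms of $n$, Theorem 1.1 of \cite{Marshall2019} states that for each $f \in \mathcal{F}$, with high probability,
\begin{equation} \label{marshall}
\|f - \tilde f\|_{L^2} \lesssim n^{-\alpha} (\log n)^{\alpha d + d - 1/2}.
\end{equation}
One evaluation of this approximation costs $\sim(\log n)^{d-1}$ operations, as it does for Smolyak's formula. But there is now a pre-computation, in which the randomized Kaczmarz algorithm mixes all $n$ function values. Can this result be improved to a full analogue of Smolyak's, in which $\tilde f(x)$ is obtained directly from a few samples? We show that it cannot, and we find the exponent that such formulas do achieve.

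Much has been learned about random points since 2019, see the surveys \cite{KriegUllrich2026,SonnleitnerUllrich2023}. For isotropic Sobolev classes, optimal rates on random points are obtained by local polynomial reproduction \cite{KriegSonnleitner2020}. For mixed smoothness, the known methods with nearly optimal rates are global. They include least squares \cite{KUV2021,KriegUllrich2021}, multilevel Monte Carlo \cite{Krieg2019}, and nonlinear universal methods \cite{AdcockGupta2026}. Dai and Prymak \cite{DaiPrymak2026} recently showed that random points also control the uniform norm of hyperbolic cross polynomials, with an arbitrarily small polynomial oversampling. These results count the total number of samples, and not the number needed for one evaluation.

The closest model to Definition \ref{deflocal} is the active local learning of Backurs, Blum and Gupta \cite{BBG2020}. They show that Lipschitz functions can be predicted at a point using a number of labels that does not depend on the Lipschitz constant. For mixed H\"older functions and polylogarithmic $q$, we are not aware of any earlier information on the optimal exponent, other than the fact that it lies between $\alpha/d$ and $\alpha$.

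\subsection{Main results} \label{mainresults}
We write $A \lesssim B$ if $A \le CB$, and $A \sim B$ if $A \lesssim B \lesssim A$. Unless we say otherwise, constants and the meaning of ``$n$ large'' depend only on $d$ and $\alpha$. Put
$$
\gamma := \frac{2\alpha(d-1)}{d+1} \qquad \text{and} \qquad \beta := \frac{\log(d+1)}{\log \frac{d+1}{d-1}}.
$$
Our main result is the following lower bound.

\begin{theorem} \label{thm1}
Let $n$ be large and $1 \le q \le n$. For every $q$-local rule there is a function $f \in \mathcal{F}$, not depending on the sample points or the seed, such that
$$
\|f - \tilde f\|_{L^1} \gtrsim n^{-\frac{2\alpha}{d+1}} \, q^{-\frac12 - \gamma} \, (\log n)^{-6}
$$
with probability at least $1 - C/\log n$.
\end{theorem}

The function is fixed before the points are drawn, exactly as in \eqref{marshall}. The next theorem shows that the exponent of $n$ is sharp, even in the uniform norm and for all functions at once.

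\begin{theorem} \label{thm2}
Let $n$ be large. With probability at least $1 - 1/n$, the following holds. For every $x \in [0,1]^d$ there are indices $i_1,\ldots,i_p$, possibly repeated, and signs $s_1,\ldots,s_p \in \{-1,1\}$, with $p \lesssim (\log n)^\beta$, such that
$$
\Big| f(x) - \sum_{l=1}^p s_l f(X_{i_l}) \Big| \lesssim n^{-\frac{2\alpha}{d+1}} (\log n)^{\beta + \frac{2\alpha}{d+1}} \quad \text{for all } f \in \mathcal{F}.
$$
\end{theorem}

Thus, for $q = (\log n)^b$ with any fixed $b > \beta$, the optimal error in every $L^p$ norm, $1 \le p \le \infty$, is $n^{-2\alpha/(d+1)}$ up to logarithms. A global method reduces the effective dimension from $d$ to $1$, whereas a local rule reduces it to $(d+1)/2$. Note that $\beta = 1$ when $d=2$ and $\beta = 2$ when $d = 3$, so in these dimensions the number of terms has the same order as in Smolyak's formula.

Finally, some power of $q$ has to appear in Theorem \ref{thm1}.

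\begin{theorem} \label{thm3}
Let $0 < \theta \le \gamma$ and $\eta > 0$. For $n$ large there is a linear $n^\theta$-local rule such that, for each $f \in \mathcal{F}$,
$$
\|f - \tilde f\|_{L^\infty} \lesssim n^{-\frac{2\alpha}{d+1} - \frac{\theta}{2} + \eta}
$$
with probability at least $1 - C/n$. Here the constants and the threshold for $n$ may also depend on $\theta$ and $\eta$.
\end{theorem}

\begin{remark}[The pre-computation is necessary] \label{necessary}
Observe that $\frac{2\alpha}{d+1} + \frac{\gamma}{2} = \alpha$. Suppose that a sequence of $q$-local rules has $L^1$ error at most $n^{-\alpha+o(1)}$ with probability at least $1/2$, with the same bound for each $f \in \mathcal{F}$. Then Theorem \ref{thm1} forces
$$
q \ge n^{\gamma/(1+2\gamma) - o(1)}.
$$
So if the rate \eqref{marshall} is to be combined with a polylogarithmic evaluation cost, the function values must be processed in advance. No amount of work on the locations alone is enough. Conversely, by Theorem \ref{thm3}, reading $n^\gamma$ values suffices for the rate $n^{-\alpha+\eta}$. For fixed $d$, the ratio of these two exponents of $q$ tends to $1$ as $\alpha \to 0$.
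\end{remark}

\begin{remark}[Only pairs of variables matter]
The function in Theorem \ref{thm1} has the form $\sum_{j=2}^d f_j(x_1,x_j)$, so its mixed differences over boxes of dimension three or more vanish. The proof of Theorem \ref{thm2} uses the mixed H\"older condition only for segments and rectangles. Hence the conditions on higher dimensional boxes have no effect on the exponent $2\alpha/(d+1)$.
\end{remark}

\subsection{Organization}
In \S\ref{preliminaries} we collect notation and two known facts. In \S\ref{chains} we define chains of sample points and prove the two lemmas behind the lower bound. Theorem \ref{thm1} is proved in \S\ref{proofofmain}. The algorithms of Theorems \ref{thm2} and \ref{thm3} are constructed in \S\ref{algorithms}, and \S\ref{discussion} discusses extensions and what remains open.

\section{Preliminaries} \label{preliminaries}

\subsection{Notation}
The $j$-th coordinate of a point $y$ is $y_j$, and $\log$ is the natural logarithm. Dyadic intervals are half open, except that those ending at $1$ contain $1$. A dyadic box is a product of dyadic intervals, so the dyadic boxes with given side lengths partition $[0,1]^d$. There are $\lesssim 2^m m^{d-1}$ dyadic boxes of measure at least $2^{-m}$. We write $\|\cdot\|_\infty$ for the supremum norm, and $\mu(\phi) := \int \phi \, d\mu$ for a signed measure $\mu$.

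\subsection{Smolyak's formula}
This subsection is needed only for Theorem \ref{thm3}. Let $m \ge d$. Given a number $a(R)$ for each dyadic box $R$ of measure at least $2^{-m}$, consider the function
\begin{equation} \label{combination}
x \mapsto \sum_{k=0}^{d-1} (-1)^k \binom{d-1}{k} \sum_{R \ni x, \ |R| = 2^{k-m}} a(R).
\end{equation}
We denote it by $Sg$ when $a(R)$ is the value of $g$ at the center of $R$, and by $Pg$ when $a(R)$ is the mean of $g$ over $R$. The absolute values of the coefficients in \eqref{combination} add up to a number $B \sim m^{d-1}$ that does not depend on $x$.

\begin{lemma}[Smolyak] \label{smolyak}
We have $PS = S$, and $\|f - Sf\|_\infty \lesssim B \, 2^{-\alpha m}$ for all $f \in \mathcal{F}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{smolyak}]
The estimate is Lemma 2.1 of \cite{Marshall2019}. For the identity, let $E_i$ average a function of one variable over the dyadic intervals of length $2^{-i}$, and let $E_{-1} = 0$. By the combination identity \cite{WW1995}, which is also stated in \cite[Lemma 3.1]{DaiPrymak2026},
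$$
P = \sum_{i_1 + \cdots + i_d \le m} (E_{i_1} - E_{i_1-1}) \otimes \cdots \otimes (E_{i_d} - E_{i_d-1}).
$$
This is a projection onto tensor Haar functions that fixes the indicator of every dyadic box of measure at least $2^{-m}$. The function $Sg$ is a linear combination of such indicators.
\end{proof}

\subsection{Gaussian conditioning}
Adaptive rules are handled by a standard property of Gaussian measures, see for example \cite{TWW1988}.

\begin{lemma} \label{gaussian}
Let $g$ be a standard Gaussian vector in a Euclidean space, and let $a$ be a fixed vector. Suppose that we observe $\langle g, a_1 \rangle, \ldots, \langle g, a_q \rangle$, where each $a_l$ is a measurable function of the earlier observations. Given these observations, $\langle g, a \rangle$ is Gaussian, and its standard deviation is the distance from $a$ to the span of $a_1,\ldots,a_q$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gaussian}]
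Let $V_l$ be the span of $a_1,\ldots,a_l$. We claim that, given the first $l$ observations, the projection of $g$ on $V_l$ is known and its projection on $V_l^\perp$ is standard Gaussian. This is clear for $l=0$. If $a_{l+1} \in V_l$, the next observation gives no information. Otherwise it reveals one coordinate in $V_l^\perp$, in a direction determined by the past, and the orthogonal coordinates remain standard Gaussian. The claim follows by induction, and the case $l = q$ gives the lemma.
\end{proof}

\section{Chains of sample points} \label{chains}

\subsection{Summary}
If $\sum_i w_i f(X_i)$ is a good estimate of $f(x)$ for all $f \in \mathcal{F}$, then the measure $\delta_x - \sum_i w_i \delta_{X_i}$ must nearly cancel on rectangles of a given small area, whatever their shape. Its atoms must therefore share such rectangles with one another. In Lemma \ref{fewoverlaps} we show that when a few random points are listed in turn, each shares a rectangle with an earlier point for fewer than half of the shapes, on average. In Lemma \ref{nocancel} we show that this prevents cancellation for every choice of weights.

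The first step is a first moment count, in the spirit of the counting of even covers in random hypergraphs \cite{FKO2006}. The second is related to the $\ell^1$ estimate for expander matrices in \cite{BGIKS2008}. Here, however, expansion is available only on average over the shapes, and only for sets that are connected to $x$.

\subsection{Definition of chains and bumps} \label{defchains}
Fix an integer $1 \le q \le n$. In \S\ref{chains} and \S\ref{proofofmain}, $m$ is the smallest positive integer such that
\begin{equation} \label{defm}
2^m \ge 128 \, m^2 \, (n q^{d-1})^{\frac{2}{d+1}}.
\end{equation}
The two sides of \eqref{defm} are then comparable, and $m \sim \log n$.

A \emph{shape} is a pair $\sigma = (j,t)$ with $j \in \{2,\ldots,d\}$ and $t \in \{0,\ldots,m\}$. The number of shapes is
$$
M := (d-1)(m+1).
$$
Two points $y,z$ are \emph{$\sigma$-close} if
$$
|y_1 - z_1| \le 2^{-t} \quad \text{and} \quad |y_j - z_j| \le 2^{t-m}.
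$$
They are \emph{adjacent} if they are $\sigma$-close for at least one shape $\sigma$.

\begin{definition}
A \emph{chain} of length $k$ from $x$ is a sequence $y^0, y^1,\ldots,y^k$ in which $y^0 = x$, the points $y^1,\ldots,y^k$ are sample points with distinct indices, and each $y^i$ with $i \ge 1$ is adjacent to some earlier term. We let $\kappa_i$ be the number of shapes $\sigma$ for which $y^i$ is $\sigma$-close to some earlier term, so that $\kappa_0 = 0$. The sample is \emph{sparse at $x$} if every chain from $x$ of length $k \le q$ satisfies
\begin{equation} \label{sparse}
\kappa_1 + \cdots + \kappa_k \le k \, \frac{M-1}{2}.
\end{equation}
\end{definition}

We test cancellation against a fixed family of bumps. Let
$$
\psi(\xi) := \max\{0, 1 - \operatorname{dist}(\xi,[0,1])\} \quad \text{and} \quad L := 8M.
$$
For a shape $\sigma = (j,t)$ and integers $0 \le b_1 \le L2^t$ and $0 \le b_2 \le L2^{m-t}$, put
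$$
\phi_{\sigma,b}(y) := \psi(L 2^t y_1 - b_1) \, \psi(L 2^{m-t} y_j - b_2).
$$
Let $\mathcal{B}$ be this family, indexed by $(\sigma,b)$. It has at most $4ML^2 2^m$ members, all with values in $[0,1]$. For each $y \in [0,1]^d$ and each shape $\sigma$, there is a $b$ with $\phi_{\sigma,b}(y) = 1$. This bump vanishes at $z$ unless
\begin{equation} \label{support}
|z_1 - y_1| < \tfrac{2}{L} \, 2^{-t} \quad \text{and} \quad |z_j - y_j| < \tfrac{2}{L} \, 2^{t-m}.
\end{equation}

\subsection{Properties of chains}

\begin{lemma} \label{fewoverlaps}
For each $x \in [0,1]^d$, the sample is sparse at $x$ with probability at least $1 - 1/m$.
\end{lemma}

The idea is that $y^i$ must agree with earlier points in about $m + \kappa_i$ binary digits, while a choice among $n$ random points provides only about $\log_2 n$ digits. If $\kappa_i \approx M/2$, then about $(d+1)m/2$ digits are needed. This is the source of the exponent in Theorem \ref{thm1}.

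\begin{proof}[Proof of Lemma \ref{fewoverlaps}]
Let $\varepsilon = 2^{-m}$. For any sequence $y^0 = x, y^1,\ldots,y^k$ in $[0,1]^d$, define
$$
\rho_{ij} := \min_{l<i} |y^i_j - y^l_j|, \qquad a_{ij} := \log_2 \frac{2}{\rho_{ij} + \varepsilon} \ge 0, \qquad W := \prod_{i=1}^k \prod_{j=1}^d 2^{a_{ij}}.
$$

\subsubsection*{Step 1: a bound for $\kappa_i$}
Suppose that the sequence is a chain, and let $i \ge 1$. If $y^i$ is $(j,t)$-close to an earlier term, then $\rho_{i1} + \varepsilon \le 2^{1-t}$ and $\rho_{ij} + \varepsilon \le 2^{1+t-m}$. Hence
$$
m - a_{ij} \le t \le \min\{a_{i1}, m\}.
$$
By the definition of a chain, there is some $j_0$ for which such a $t$ exists. For $j_0$ the number of possible values of $t$ is at most $a_{i1} + a_{ij_0} - m + 1$, and for every other $j$ it is at most $a_{ij} + 1$. Thus $\kappa_i \le \sum_{j=1}^d a_{ij} - m + d - 1$, and
\begin{equation} \label{kappaW}
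\kappa_1 + \cdots + \kappa_k \le \log_2 W - k(m - d + 1).
\end{equation}

\subsubsection*{Step 2: the order hardly affects $W$}
For a finite multiset $T$ of real numbers, let $G(T)$ be the product of $g + \varepsilon$ over the gaps $g$ between consecutive elements of $T$. Insert a new number at distance $\rho$ from $T$. If it becomes an endpoint, then $G$ is multiplied by $\rho + \varepsilon$. If it splits a gap into parts $\rho \le \rho'$, then $G$ is multiplied by
$$
\frac{(\rho+\varepsilon)(\rho'+\varepsilon)}{\rho + \rho' + \varepsilon} \in \Big[ \frac{\rho+\varepsilon}{2}, \, \rho+\varepsilon \Big].
$$
It follows that $\prod_i (\rho_{ij} + \varepsilon)$ lies between $G(T_j)$ and $2^k G(T_j)$, where $T_j = \{y^0_j,\ldots,y^k_j\}$. Since $T_j$ does not depend on the order of the points, permuting $y^1,\ldots,y^k$ changes $W$ by a factor of at most $2^{dk}$.

\subsubsection*{Step 3: the first moment}
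Let $y^1,\ldots,y^k$ be independent and uniformly random. Given the earlier points, the variables $2^{a_{i1}},\ldots,2^{a_{id}}$ are independent. As $m \ge 2$, each has mean at most
$$
\sum_{l<i} \int_0^1 \frac{2 \, d\xi}{|\xi - y^l_j| + \varepsilon} \le 4 i \log(1 + 2^m) \le 4 i m.
$$
Therefore $\mathbb{E} W \le (k!)^d (4m)^{dk}$.

Set $\Lambda := n q^{d-1} (8m)^{d+1}$. We apply Markov's inequality to each set of $k \le q$ sample points, listed by increasing index, and then use Step 2. The probability that some ordering of some such set has $W > \Lambda^k$ is at most
$$
\binom{n}{k} \frac{(k!)^d (8m)^{dk}}{\Lambda^k} \le \Big( \frac{n q^{d-1} (8m)^d}{\Lambda} \Big)^k = (8m)^{-k}.
$$
The sum over $k \ge 1$ is at most $1/m$. So with probability at least $1 - 1/m$, every chain from $x$ of length $k \le q$ has $W \le \Lambda^k$.

Finally, \eqref{defm} says that $\log_2 \Lambda \le (d+1)(m-1)/2$. On the event just described, \eqref{kappaW} gives
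$$
\kappa_1 + \cdots + \kappa_k \le k \Big( \frac{(d+1)(m-1)}{2} - m + d - 1 \Big) = k \, \frac{M-2}{2},
$$
which implies \eqref{sparse}.
\end{proof}

\begin{lemma} \label{nocancel}
Suppose that the sample is sparse at $x$. Let $\mathcal{I}$ be a set of at most $q$ indices, let $w_i$ be any real numbers, and let $\mu = \delta_x - \sum_{i \in \mathcal{I}} w_i \delta_{X_i}$. Then
$$
\sum_{\phi \in \mathcal{B}} \mu(\phi)^2 \ge \frac{M}{8q}.
$$
\end{lemma}

The weights may have very different sizes, and large weights may cancel among themselves away from $x$. We deal with this by exploring the atoms greedily from $x$, and truncating each mass at the smallest mass seen so far.

\begin{proof}[Proof of Lemma \ref{nocancel}]
We regard $x$ and the points $X_i$, $i \in \mathcal{I}$, as distinct atoms, with masses $1$ and $-w_i$.

\subsubsection*{Step 1: a greedy chain}
Start a list with $y^0 = x$. Among the unlisted atoms that are adjacent to a listed atom, append one whose mass is largest in absolute value. Repeat until there are no such atoms. The result is a chain $y^0,\ldots,y^k$ with $k \le q$, and no unlisted atom is adjacent to a listed one.

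Let $v_i$ be the absolute value of the mass of $y^i$, and define
$$
u_i := \min\{v_0,\ldots,v_i\}, \qquad U := u_0 + \cdots + u_k.
$$
Then $1 = u_0 \ge u_1 \ge \cdots \ge u_k \ge 0$. We claim that
\begin{equation} \label{greedy}
u_l = \min\{u_i, v_l\} \quad \text{if $i<l$ and $y^i$ is adjacent to $y^l$}.
\end{equation}
Indeed, $y^l$ could have been appended at each of the steps $i+1,\ldots,l$, and so $v_p \ge v_l$ whenever $i < p \le l$.

\subsubsection*{Step 2: one shape}
Fix $\sigma = (j,t)$. Partition $\mathbb{R}^d$ into cells, using a translate of the grid with spacing $2^{-t}$ in the first coordinate and $2^{t-m}$ in the $j$-th coordinate. The other coordinates are not divided. Two points in one cell are $\sigma$-close, so a cell that contains a listed atom contains no unlisted atoms.

Call $y^i$ \emph{exposed} if the set of points $z$ satisfying \eqref{support} with $y = y^i$ is not contained in its cell. For a uniformly random translate of the grid, this has probability at most $4/L + 4/L = 1/M$. We may therefore fix a translate for which
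$$
\sum_{y^i \text{ exposed}} u_i \le \frac{U}{M}.
$$

Call the first listed atom in a cell its \emph{leader}, and call the other listed atoms \emph{followers}. For each leader $y^i$ that is not exposed, select a bump $\phi$ of shape $\sigma$ with $\phi(y^i) = 1$. It vanishes outside the cell of $y^i$, so different leaders give different bumps. We claim that
\begin{equation} \label{cell}
|\mu(\phi)| \ge u_i - \sum_l u_l,
\end{equation}
where the sum is over the followers $y^l$ in this cell. If one of them has $v_l \ge u_i$, then $u_l = u_i$ by \eqref{greedy}, and the right side is at most zero. Otherwise \eqref{greedy} gives $u_l = v_l$ for all of them. Since $0 \le \phi \le 1$, we then have
$$
|\mu(\phi)| \ge v_i - \sum_l v_l \ge u_i - \sum_l u_l.
$$

Let $\mathcal{B}_\sigma$ be the set of selected bumps, which has at most $q+1$ members. Adding the inequalities \eqref{cell} gives
\begin{equation} \label{oneshape}
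\sum_{\phi \in \mathcal{B}_\sigma} |\mu(\phi)| \ge \sum_{\text{leaders}} u_i - \frac{U}{M} - \sum_{\text{followers}} u_l = \Big(1 - \frac1M\Big) U - 2 \sum_{\text{followers}} u_l.
\end{equation}

\subsubsection*{Step 3: all shapes}
A follower is $\sigma$-close to an earlier term of the chain, so $y^i$ is a follower for at most $\kappa_i$ shapes. Summing \eqref{oneshape} over the $M$ shapes, we obtain
$$
\sum_\sigma \sum_{\phi \in \mathcal{B}_\sigma} |\mu(\phi)| \ge \sum_{i=0}^k u_i (M - 1 - 2\kappa_i) = \sum_{p=0}^k (u_p - u_{p+1}) \sum_{i=0}^p (M - 1 - 2\kappa_i),
$$
where $u_{k+1} := 0$. Every initial segment of a chain is a chain. By \eqref{sparse} and $\kappa_0 = 0$, each inner sum on the right is therefore at least $M-1$. The numbers $u_p - u_{p+1}$ are nonnegative and add up to $1$, so the whole expression is at least $M-1$.

The left side has at most $M(q+1)$ terms. By the Cauchy--Schwarz inequality,
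$$
\sum_{\phi \in \mathcal{B}} \mu(\phi)^2 \ge \frac{(M-1)^2}{M(q+1)} \ge \frac{M}{8q},
$$
as required.
\end{proof}

\section{Proof of main result} \label{proofofmain}

\subsection{Summary}
We apply the rule to a Gaussian combination of the bumps. Lemmas \ref{gaussian} and \ref{nocancel} show that, whichever $q$ samples are read, the value at $x$ remains uncertain. Averaging over $x$ and fixing the Gaussian coefficients then gives a single function on which the rule fails.

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume that $q$ is an integer and that the rule makes exactly $q$ readings, with repetitions allowed. Let $(g_\phi)_{\phi \in \mathcal{B}}$ be independent standard Gaussian variables, independent of the sample points and the seed. Define
$$
F := \frac{1}{H} \sum_{\phi \in \mathcal{B}} g_\phi \, \phi, \qquad \text{where} \quad H := 72 \, M \sqrt{m} \, (L^2 2^m)^\alpha.
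$$

First, we check that $F \in \mathcal{F}$ with probability at least $1/2$. At most three integer translates of $\psi$ are nonzero at any point, and $\psi$ is $1$-Lipschitz with values in $[0,1]$. Hence
$$
\sum_{b \in \mathbb{Z}} \psi(\xi - b) \le 3 \quad \text{and} \quad \sum_{b \in \mathbb{Z}} |\psi(\xi - b) - \psi(\xi' - b)| \le 6 |\xi - \xi'|^\alpha.
$$
For a fixed shape, the two dilation factors $L2^t$ and $L2^{m-t}$ are at least $1$ and have product $L^2 2^m$. So the part of $\sum g_\phi \phi$ belonging to this shape is mixed H\"older with constant $36 (L^2 2^m)^\alpha \max |g_\phi|$. Adding the $M$ shapes, we see that $F \in \mathcal{F}$ whenever $\max |g_\phi| \le 2\sqrt{m}$. This condition fails with probability at most $8 M L^2 2^m e^{-2m}$, which is less than $1/2$ for large $n$.

Next, fix $x$, and let $\tilde F(x)$ be the output of the rule applied to $F$. Condition on the seed and on a sample that is sparse at $x$. Reading $F(X_i)$ amounts to observing the inner product of $(g_\phi)$ with the vector $(\phi(X_i))_{\phi \in \mathcal{B}}$. Let $\mathcal{I}$ be the set of indices that are read. By Lemmas \ref{gaussian} and \ref{nocancel}, given the values read, $F(x)$ is Gaussian with variance
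$$
\frac{1}{H^2} \min_w \sum_{\phi \in \mathcal{B}} \Big( \phi(x) - \sum_{i \in \mathcal{I}} w_i \phi(X_i) \Big)^2 \ge \frac{M}{8qH^2}.
$$
Under the same conditioning, $\tilde F(x)$ is a constant. Put
$$
\tau := \frac{1}{mH} \sqrt{\frac{M}{8q}}.
$$
A Gaussian variable with standard deviation at least $m\tau$ lies in a given interval of length $2\tau$ with probability at most $1/m$. Together with Lemma \ref{fewoverlaps}, this shows that
$$
\mathbb{P} \big( |F(x) - \tilde F(x)| \le \tau \big) \le \frac{2}{m} \quad \text{for every } x \in [0,1]^d.
$$

By Fubini's theorem, the set of $x$ with $|F(x) - \tilde F(x)| \le \tau$ has expected measure at most $2/m$. If $\|F - \tilde F\|_{L^1} < \tau/2$, then this set has measure greater than $1/2$. Markov's inequality gives
$$
\mathbb{P} \big( \|F - \tilde F\|_{L^1} < \tau/2 \big) \le \frac{4}{m}.
$$
Given that $F \in \mathcal{F}$, this probability is at most $8/m$. Since $F$ is independent of the sample points and the seed, some realization $f \in \mathcal{F}$ of $F$ satisfies
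$$
\mathbb{P} \big( \|f - \tilde f\|_{L^1} \ge \tau/2 \big) \ge 1 - \frac{8}{m}.
$$

Finally, $M \sim L \sim m \sim \log n$, and the two sides of \eqref{defm} are comparable. Therefore
$$
\tau \sim q^{-\frac12} \, m^{-2-2\alpha} \, 2^{-\alpha m} \sim n^{-\frac{2\alpha}{d+1}} \, q^{-\frac12 - \gamma} \, (\log n)^{-2-4\alpha}.
$$
Since $\alpha \le 1$, the theorem follows.
\end{proof}

\section{Algorithms} \label{algorithms}

\subsection{Summary}
The error of the nearest neighbor rule is a sum of $d$ increments of $f$ along short axis parallel segments. By the mixed H\"older condition, a segment of length $h$ can be moved sideways by $\varepsilon/h$ while its increment changes by only $\lesssim \varepsilon^\alpha$. We use this freedom to move the segment to a place where both of its endpoints are unusually close to sample points. What remains is a sum of $d+1$ increments along much shorter segments, and these can be moved even farther. After $\sim \log \log n$ rounds, all of the segments have length at most $\varepsilon$. This proves Theorem \ref{thm2}. Theorem \ref{thm3} is then obtained by variance reduction.

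\subsection{Finding pairs of sample points} \label{pairs}
In this subsection and the next, $m$ is the largest even integer such that
\begin{equation} \label{defm2}
2^{((d+1)m + d)/2} \le \frac{n}{40 \log n}.
\end{equation}
Thus $\varepsilon := 2^{-m} \sim (n^{-1} \log n)^{2/(d+1)}$. Define
$$
\lambda := \frac{d-1}{d+1}, \qquad e_0 := \frac{m}{2}, \qquad e_{k+1} := \lfloor \lambda e_k \rfloor, \qquad h_k := 2^{e_k} \varepsilon,
$$
and let $K$ be the first index with $e_K = 0$. Then $\sqrt{\varepsilon} = h_0 > \cdots > h_K = \varepsilon$, and in particular $h_{k+1} \le \varepsilon/h_k$. Since $1 \le e_{K-1} \le \lambda^{K-1} m$, the definition of $\beta$ gives
\begin{equation} \label{depth}
(d+1)^{K-1} \le m^\beta.
\end{equation}
For an interval $I$ and a set $Q \subseteq [0,1]^{d-1}$, let $I \times_j Q$ be the set of points whose $j$-th coordinate lies in $I$ and whose remaining coordinates form a point of $Q$.

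\begin{lemma} \label{lempairs}
For large $n$, the following holds with probability at least $1 - 1/n$. Let $0 \le k < K$ and $1 \le j \le d$. Let $I, I'$ be any dyadic intervals of length $h_{k+1}$, and let $Q \subseteq [0,1]^{d-1}$ be any dyadic cube of side $\varepsilon/h_k$. Then there is a dyadic cube $Q' \subseteq Q$ of side $h_{k+1}$ such that each of $I \times_j Q'$ and $I' \times_j Q'$ contains a sample point.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lempairs}]
Suppose first that the number of sample points is an independent Poisson variable with mean $n/2$. Fix $k,j,I,I',Q$. The cube $Q$ contains
$$
N := 2^{(d-1)(m - e_k - e_{k+1})}
$$
dyadic cubes $Q'$ of side $h_{k+1}$. They succeed independently, each with probability at least $(1 - e^{-\nu})^2$, where $\nu := n h_{k+1}^d/2$. This is also true when $I = I'$.

Since $(d+1) e_{k+1} \ge (d-1) e_k - d$, we have
$$
N h_{k+1}^{2d} = 2^{-(d+1)m + (d+1)e_{k+1} - (d-1)e_k} \ge 2^{-(d+1)m - d}.
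$$
By \eqref{defm2}, it follows that $\sqrt{N} \nu \ge 20 \log n$. Hence both $N\nu$ and $N\nu^2$ are at least $20 \log n$. Moreover,
$$
1 - (1 - e^{-\nu})^2 \le \exp \big( - \tfrac14 \min\{\nu, \nu^2\} \big).
$$
For $\nu \le 1$ this follows from $1 - e^{-\nu} \ge \nu/2$, and for $\nu \ge 1$ the left side is at most $2e^{-\nu} \le e^{-\nu/4}$. So all $N$ cubes fail with probability at most $n^{-5}$. There are at most $dK 2^{(d+1)m} \le n^3$ choices of $k,j,I,I',Q$, and thus the conclusion fails for the Poisson sample with probability at most $n^{-2}$.

The Poisson variable is at most $n$ with probability at least $1/2$, and adding points preserves the conclusion. The probability of failure for exactly $n$ points is therefore at most $2n^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Assume that the conclusion of Lemma \ref{lempairs} holds. A \emph{signed sum} is a sum of terms $\pm f(X_i)$ whose indices and signs do not depend on $f$. A \emph{$k$-increment} is a difference $f(u) - f(v)$, where $u,v \in [0,1]^d$ differ in at most one coordinate, and by at most $h_k$. Let
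$$
T_k := 2(d+1)^{K-k} - 1, \quad \text{so that} \quad T_K = 1 \quad \text{and} \quad T_k = (d+1) T_{k+1} + d.
$$
We claim that for every $k$-increment there is a signed sum with at most $T_k$ terms that approximates it to within $T_k \varepsilon^\alpha$ for all $f \in \mathcal{F}$.

We argue by downward induction. For $k = K$ the empty sum works, because $h_K = \varepsilon$. Let $k<K$, and suppose that $u$ and $v$ agree outside the $j$-th coordinate. Apply Lemma \ref{lempairs} with the intervals $I \ni u_j$ and $I' \ni v_j$, and with the cube $Q$ that contains the common coordinates of $u$ and $v$. We obtain a cube $Q'$ and sample points
$$
y \in I \times_j Q' \quad \text{and} \quad z \in I' \times_j Q'.
$$
If there are several such pairs, we take the first in the lexicographic order of their indices.

Let $u'$ and $v'$ be obtained from $y$ by changing its $j$-th coordinate to $u_j$ and $v_j$, respectively. We can pass from $(u,v)$ to $(u',v')$ by changing the other $d-1$ coordinates one at a time, each by at most $\varepsilon/h_k$. Each step alters the increment by a mixed difference over a rectangle of area at most $h_k \cdot \varepsilon/h_k = \varepsilon$. Hence
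\begin{equation} \label{slide}
\big| \big(f(u) - f(v)\big) - \big(f(u') - f(v')\big) \big| \le (d-1) \varepsilon^\alpha.
\end{equation}
Now write
\begin{equation} \label{split}
f(u') - f(v') = \big( f(y) - f(z) \big) + \big( f(u') - f(y) \big) + \big( f(z) - f(v') \big).
\end{equation}
The first difference on the right is a signed sum with two terms. The second is a $(k+1)$-increment, since $u_j, y_j \in I$. The points $z$ and $v'$ lie in the cube $I' \times_j Q'$ of side $h_{k+1}$, so the third is a sum of $d$ further $(k+1)$-increments.

Apply the inductive hypothesis to these $d+1$ increments. By \eqref{slide} and \eqref{split}, the resulting signed sum has at most $2 + (d+1) T_{k+1} \le T_k$ terms, and its error is at most
$$
\big( d - 1 + (d+1) T_{k+1} \big) \varepsilon^\alpha \le T_k \varepsilon^\alpha.
$$
This proves the claim.

Let $x \in [0,1]^d$. Since $\varepsilon/h_0 = h_0 \ge h_1$, the case $k=0$ of Lemma \ref{lempairs} provides a sample point $y$ that is within $h_0$ of $x$ in every coordinate. Then $f(x) - f(y)$ is a sum of $d$ increments of level $0$. By the claim, a signed sum with at most $1 + dT_0$ terms approximates $f(x)$ to within $d T_0 \varepsilon^\alpha$. Finally, $T_0 \lesssim (\log n)^\beta$ by \eqref{depth}, and $\varepsilon \sim (n^{-1} \log n)^{2/(d+1)}$.
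\end{proof}

We make this construction into a local rule by returning $0$ when the conclusion of Lemma \ref{lempairs} fails.

\begin{remark}[A bounded number of samples]
The induction can be started at a fixed level $k$ instead of $K$, where the empty sum has error at most $h_k^\alpha$. This gives a formula with at most $2d(d+1)^k$ terms and error $\lesssim (d+1)^k \varepsilon^{\alpha(1 - \lambda^k/2)}$. So every exponent smaller than $2\alpha/(d+1)$ is achieved by reading a number of samples that does not depend on $n$.
\end{remark}

\subsection{Proof of Theorem \ref{thm3}}
We repeatedly use fresh samples to estimate a projection of the current residual. This device is taken from Wasilkowski and Wo\'zniakowski \cite{WW2007} and Krieg \cite{Krieg2019}. Here we start from the rule of Theorem \ref{thm2}, and use \eqref{combination} to keep each round local.

\begin{proof}[Proof of Theorem \ref{thm3}]
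Fix an integer $J \ge 1$ with $\theta/(J+1) < \min\{\eta,1\}$. Divide the sample into batches numbered $0,\ldots,J$, each with $n' := \lfloor n/(J+1) \rfloor$ points. Let $s := \lceil n^{\theta/(J+1)} \rceil$, and now let $m$ be the largest integer with $2^m \le n'/(2s)$. We use $S$, $P$ and $B$ from \S\ref{preliminaries} with this value of $m$, so that $B \sim (\log n)^{d-1}$.

For $1 \le l \le J$, define $P_l g$ by \eqref{combination}, where $a(R)$ is the average of $g$ over the first $s$ points of batch $l$ that lie in $R$. If there are fewer than $s$ such points, let $a(R) = 0$. Let $f_0$ be the output of the rule of Theorem \ref{thm2} on batch $0$, and set
$$
f_l := S f_{l-1} + P_l (f - S f_{l-1}), \qquad \tilde f := f_J.
$$
This is a linear rule. If evaluating $f_l$ requires at most $q_l \ge 1$ readings, then we may take $q_0 \lesssim (\log n)^\beta$ and
$$
q_l \le B q_{l-1} + B s (1 + B q_{l-1}) \le 3 B^2 s \, q_{l-1}.
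$$
Hence $q_J \le (\log n)^C s^J \le n^\theta$ for large $n$.

To estimate the error, fix a bounded measurable function $g$ and a dyadic box $R$ with $|R| \ge 2^{-m}$. The expected number of points of batch $l$ in $R$ is at least $2s$. By Chernoff's bound, there are at least $s$ of them except with probability $e^{-s/4}$. Given this event, the first $s$ are independent and uniform in $R$. By Hoeffding's inequality, their average differs from the mean of $g$ on $R$ by more than $\|g\|_\infty \sqrt{8 s^{-1} \log n}$ with probability at most $2n^{-4}$. A union bound over the boxes shows that
\begin{equation} \label{hoeffding}
\|(P_l - P) g\|_\infty \le B \sqrt{8 s^{-1} \log n} \; \|g\|_\infty
\end{equation}
with probability at least $1 - 1/n$.

Fix $f \in \mathcal{F}$. The function $g_l := f - S f_{l-1}$ depends only on the batches before batch $l$. So with probability at least $1 - C/n$, the bound \eqref{hoeffding} holds with $g = g_l$ for all $1 \le l \le J$, and $f_0$ satisfies the bound of Theorem \ref{thm2}. Since $PS = S$,
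$$
f_l - Pf = (P_l - P) g_l \quad \text{and} \quad \|f - Pf\|_\infty \le (1+B) \|f - Sf\|_\infty.
$$
Also $\|g_l\|_\infty \le \|f - Sf\|_\infty + B \|f - f_{l-1}\|_\infty$. Combining these facts with Lemma \ref{smolyak} gives
$$
\|f - f_l\|_\infty \lesssim B^2 \, 2^{-\alpha m} + B^2 \sqrt{s^{-1} \log n} \; \|f - f_{l-1}\|_\infty.
$$
We iterate this $J$ times and use $2^{-m} \lesssim s/n$ to obtain
$$
\|f - f_J\|_\infty \lesssim (\log n)^C \Big( s^\alpha n^{-\alpha} + s^{-J/2} n^{-\frac{2\alpha}{d+1}} \Big) \lesssim (\log n)^C \, s \, n^{-\frac{2\alpha}{d+1} - \frac{\theta}{2}}.
$$
The last step uses $s^{J+1} \ge n^\theta$ and $\frac{2\alpha}{d+1} + \frac{\theta}{2} \le \alpha$. By the choice of $J$, we have $(\log n)^C s \lesssim n^\eta$, which finishes the proof.
\end{proof}

\section{Discussion} \label{discussion}

Sparse grids and random points give the same exponent for mixed H\"older approximation, but they differ in how many samples each value of the approximation must depend on. Points of a sparse grid share coordinates exactly, so a few of them can cancel on boxes of every shape. Among a few random points, such cancellation requires coincidences. The decisive one is a pair of points in a given slab of width $\varepsilon$ that agree to within $\varepsilon$ in the other $d-1$ coordinates. The expected number of these pairs is $\sim n^2 \varepsilon^{d+1}$. Theorem \ref{thm2} shows that a short formula exists once this number is a large enough power of $\log n$, and Theorem \ref{thm1} shows that no other configuration of polylogarithmic size improves the exponent.

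The lower bound extends in two directions with little change. If the points are drawn from a density bounded by $D$, then $\mathbb{E}W$ in Lemma \ref{fewoverlaps} grows by at most $D^k$, so Theorem \ref{thm1} holds with constants depending on $D$. Also, Lemma \ref{nocancel} uses only that $0 \le \psi \le 1$, that $\psi = 1$ on $[0,1]$, and that $\psi$ vanishes outside $(-1,2)$. We may thus take $\psi$ smooth and $H$ a large multiple of $M\sqrt{m}(L^2 2^m)^r$. For polylogarithmic $q$, this gives the lower bound $n^{-2r/(d+1)}$, up to logarithms, for functions whose derivatives of order at most $r$ in each variable are bounded by $1$. Hence an extension of \eqref{marshall} to the rate $n^{-r}$ for smoother functions, in the direction proposed in \cite{Marshall2019}, cannot be local in this sense either. We do not claim that this lower bound is sharp for $r>1$.

We have not determined the optimal powers of $\log n$, nor the exact trade-off when $q$ is a power of $n$. For $q = n^\theta$ with $0 < \theta \le \min\{\gamma,1\}$, Theorems \ref{thm1} and \ref{thm3} show that the gain over $n^{-2\alpha/(d+1)}$ lies between $q^{1/2}$ and $q^{1/2+\gamma}$, up to arbitrarily small powers of $n$. For example, when $d=2$ and $\alpha=1$, the exponent of $q$ needed to reach the exponent of \eqref{marshall} lies between $2/7$ and $2/3$. It would be interesting to find its value.

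\end{document}
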